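# Near-Optimal Unbiased Compression on Every Compact Convex Set from Logarithmically Many Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—Differential compression lets decentralized gradient descent use any unbiased compressor that meets a variance budget. Efficient ways of meeting the budget with nearly the fewest bits have been known for special input sets, such as the Euclidean ball. We propose Projected Differential Compression (PDC), a single algorithm for an arbitrary compact set $K$ in the unit ball of $\mathbb R^d$. It uses shared Gaussian randomness, logarithmically many calls to a nearest-point oracle for $K$, and expected polynomial time in real arithmetic. It is exactly unbiased and has variance at most a prescribed $\sigma^2$. If $K$ is convex, its expected message length on $K$ is at most a universal constant times the worst-case expected length of any unbiased compressor with that variance, plus $O(\log(2+1/\sigma))$ bits. For nonconvex $K$ the factor is $O(\log(2+1/\sigma))$. In high dimension, we show that this factor is necessary for decoders making subexponentially many oracle calls. Biased compression admits no comparable result: there, such decoders lose a factor $\Omega(d)$ even on convex sets.**

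## I. Introduction

Consider $n$ nodes of a connected network that jointly solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x), \tag{1}$$

where only node $i$ knows $f_i$. In decentralized gradient descent (DGD) [2], neighbors exchange $d$-dimensional vectors at every iteration. Zhang, Liu, Zhu and Bentley [1] reduce this load with their DC-DGD algorithm, in which a node sends a compressed version $C(z)$ of the differential $z$ between successive iterates. Their analysis requires

$$\mathbb E\,C(z)=z,\qquad \mathbb E\|C(z)-z\|^2\le\eta^2\|z\|^2, \tag{2}$$

with $\eta$ below a threshold set by the consensus matrix.

What remains is to satisfy (2) with as few bits as possible. This depends on what is known about the differentials. They may be nearly sparse, have low rank or, in image regression, have small total variation. The hybrid operators of [1] exploit one kind of structure, the profile of coordinate magnitudes. They are selected by a greedy heuristic, and [1] asks for an efficient selection method with a guarantee.

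We study the question behind that request. Describe the structure by a set $K$. *Can one efficient algorithm compete, on every $K$, with the best unbiased compressor designed for $K$?* The competitor may use an exponentially large codebook and unlimited computation, while the algorithm may only compute nearest points in $K$. We determine the best competitive ratio up to constant factors. Our contributions are as follows:

- We propose PDC, which applies differential compression repeatedly inside a single message. For $K$ in the unit ball it uses shared randomness and $O(\log(2d+2d/\sigma))$ projections, and it has no parameter besides $\sigma$. On every convex $K$ its expected length is optimal up to a universal factor and an additive $O(\log(2+1/\sigma))$ bits. On every compact $K$ the factor is $O(\log(2+1/\sigma))$.
- We prove that this logarithmic factor is unavoidable in high dimension unless the decoder makes exponentially many oracle calls. For biased compression, the unavoidable factor is $\Omega(d)$ already on convex sets.
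- We obtain operators satisfying (2) on all of $\mathbb R^d$. For $\eta$ bounded below, one of them is constant-factor competitive on each vector with every operator whose cost depends only on the sorted magnitudes, apart from an exponent and $O(\log 2d)$ bits.

Section II reviews earlier work. Section III presents PDC and its analysis, and Section IV derives operators for DC-DGD. Section V proves the oracle lower bounds, and Section VI concludes.

## II. Related Works

We first fix the benchmark and recall the known compressors. We then describe the techniques on which PDC builds.

### A. Unbiased Stochastic Compression

**Definition 1 (Compressor and Optimal Cost).** *The sender and receiver share a random seed $U$, independent of the input $z$. Using $z$, $U$ and private coins, the sender picks a binary word $M$ from a prefix-free set, which may depend on $U$. The receiver computes $C(z)$ from $(M,U)$. For a nonempty compact $K\subset\mathbb R^d$, let*

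$$B(K,\sigma)=\inf\ \sup_{z\in K}\mathbb E|M|,$$

*where $|M|$ is the length of $M$. The infimum is over all measurable compressors with $\mathbb E\,C(z)=z$ and $\mathbb E\|C(z)-z\|^2\le\sigma^2$ for every $z\in K$.*

As in [1], a compressor satisfying (2) for all $z$ is called *state-dependent*.

**Example 1 (Randomized Rounding [3]).** *Each coordinate is rounded to one of its two neighboring integers so that its mean is preserved. The variance is at most $d/4$.*

**Example 2 (Hybrid Operators [1]).** *Groups of coordinates with similar magnitudes are passed to the ternary operator [5], and the other coordinates to the sparsifier [4]. The bit count depends only on the sorted magnitudes.*

For the Euclidean ball, the trade-off between bits and variance is well understood, and efficient constructions exist [6]–[10]. Other $\ell_p$ balls are treated in [11]. ATOMO [12] optimizes the sampling of a given atomic decomposition, and adaptive stochastic quantization [13] optimizes over scalar quantizers. These results concern either a particular set or a restricted family of competitors. To our knowledge, no efficient compressor was known to be competitive with $B(K,\sigma)$ on general convex sets.

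### B. Existing Projection and Debiasing Techniques

Projecting an average of sign measurements onto a structured set is the estimator of Plan, Vershynin and Yudovina [14]. Baraniuk et al. [15] recenter such measurements adaptively to recover sparse vectors. Coding through a sequence of Gaussian noise levels with a denoiser appears in [16], and Gaussian approximation of quantization error appears in [17].

We remove bias with the single-term estimator of Rhee and Glynn [18], a device applied to gradient compression in [19]. Our variational treatment of projections follows Chatterjee [20]. That projection errors integrate to the Gaussian width, and that this can replace chaining, are ideas found in [21], [22]. Inequality (12) below is a standard exponential-moment bound, related to the information inequality in [23].

The closest algorithms to ours are those of [15] and [16]. PDC differs in three respects: 1) it is exactly unbiased and always meets the variance budget; 2) the number of signs is chosen so that each stage imitates a prescribed Gaussian noise level, which makes the errors telescope without a logarithmic loss; 3) its cost is compared with that of all unbiased compressors on the same set, through a converse that treats all noise levels together.

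## III. Projected Differential Compression

Section III-A states the algorithm, Section III-B its guarantees, and Section III-C the proofs. Throughout, $c$ denotes a universal constant that may change from line to line, and $g$ is a standard Gaussian vector. We write

$$\ell_\sigma=\log_2(2+1/\sigma),\qquad w(K)=\mathbb E\max_{x\in K}\langle g,x\rangle .$$

### A. Algorithm

**Assumption 1.** *The sender and receiver have:*

- *(Shared seed) the same independent standard Gaussian vectors $g_{k,j}\in\mathbb R^d$, $k,j\ge1$;*
- *(Nearest-point oracle) the same deterministic measurable map $P_K(y,\delta)\in K$, with $\|y-P_K(y,\delta)\|^2\le\min_{x\in K}\|y-x\|^2+\delta$;*
- *(Real arithmetic) arithmetic operations and scalar random draws at unit cost.*

If $K$ is convex, lies between two known balls and has a polynomial-time separation oracle, the ellipsoid method implements $P_K$ in polynomial time [24].

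**Algorithm: Projected Differential Compression (PDC).**

**Initialization:**

1. The input satisfies $\|z\|\le1$. If $\sigma>1$, divide $z$, $K$ and $\sigma$ by $\sigma$, and undo this scaling at the end. Set $L=\lceil\log_2(2d/\sigma)\rceil$ and $z_0=0$.

**Main Loop:**

2. For $k=1,\dots,L-1$, the sender computes, with $\operatorname{sign}0=1$,

$$r_k=z-z_{k-1},\qquad m_k=1+\Big\lfloor\frac\pi2\,4^k\|r_k\|^2\Big\rfloor, \tag{3}$$

$$y_k=z_{k-1}+\frac{2^{-k}}{\sqrt{m_k}}\sum_{j=1}^{m_k}\operatorname{sign}\langle g_{k,j},r_k\rangle\;g_{k,j}. \tag{4}$$

   It lets $z_k$ be the closest to $z$ among $P_K(y_k,4^{-k})$, $y_k$ and $z_{k-1}$. *Block $k$* contains the $m_k$ signs, each followed by a continuation bit, and two bits naming this choice.

3. Using private coins, the sender randomly rounds $2^L(z-z_{L-1})$ to $q\in\mathbb Z^d$ and sets $z_L=z_{L-1}+2^{-L}q$. *Block $L$* writes each $q_i$ in signed unary, using $|q_i|+2$ bits.

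**Ending:**

4. Put $\nu_k=\|z_k-z_{k-1}\|^2$ for $k<L$, and $\nu_L=\|z-z_{L-1}\|^2+d4^{-L}$. Let $a$ be the least index in $\{0,\dots,L-1\}$ with

$$V_a:=\sum_{k=a+1}^L2^{k-a}\nu_k\le\sigma^2, \tag{5}$$

   and let $a=L$ if there is none.

5. Using fresh private coins, draw $N$ with $\Pr(N=k)=2^{a-k}$ for $a<k\le L$, and $N=a$ with the remaining probability. Send $a$ and $N$ in unary, followed by blocks $1,\dots,N$.

6. The receiver reconstructs $z_1,\dots,z_N$ and outputs

$$C(z)=\begin{cases}z_a,&N=a,\\ z_a+2^{N-a}(z_N-z_{N-1}),&N>a.\end{cases} \tag{6}$$

We make three remarks. 1) Every block is self-delimiting, so the code is prefix-free. 2) The sender knows the receiver's output, as DC-DGD requires. 3) Neither side needs to know $B(K,\sigma)$ or $w(K)$.

### B. Performance Guarantees

We first show that PDC is valid even when $K$ describes the input wrongly.

**Theorem 1.** *Under Assumption 1, let $K$ be nonempty and compact, $\sigma>0$ and $\|z\|\le1$. For every value of the seed,*

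$$\mathbb E[C(z)\mid U]=z,\qquad \mathbb E[\|C(z)-z\|^2\mid U]\le\sigma^2 .$$

*Each side makes fewer than $L=\lceil\log_2(2d/\min\{\sigma,1\})\rceil$ oracle calls and an expected $O(d^2L)$ other operations. Moreover, $\mathbb E|M|\le c\,d\,\ell_\sigma$.*

Our main result bounds the length when the input does lie in $K$.

**Theorem 2.** *In the setting of Theorem 1, suppose that $z\in K$.*

- *(a) If $K$ is convex, then $\ \mathbb E|M|\le c\,\big(B(K,\sigma)+\ell_\sigma\big)$.*
- *(b) If $K$ lies in the unit ball, then $\ \mathbb E|M|\le c\,\ell_\sigma\big(1+B(K,\sigma)\big)$.*
- *(c) In all cases, $\ \mathbb E|M|\le c\,\big(w(K)^2/\sigma^2+\ell_\sigma\big)$.*

Part (a) applies, for instance, to the unit ball intersected with any combination of total-variation, nuclear-norm and linear constraints. It does not require the optimal cost of that set to be known. Part (b) covers sparse vectors and low-rank matrices, and gives a constant factor whenever $\sigma$ is bounded below.

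### C. Proofs

The quantities $B(K,\sigma)$ and $w(K)/\sigma$ are unchanged by Step 1, so for Theorems 1 and 2 we may assume $\sigma\le1$. For $0\le k<L$, put

$$e_k=\|z-z_k\|^2,\qquad \varepsilon_k=(\mathbb E\,e_k^2)^{1/2}.$$

The first lemma says that $y_k$ is a Gaussian observation of $z$, up to a perturbation that does not grow with $d$.

**Lemma 1.** *Let $1\le k<L$. Conditionally on the earlier stages, and on an enlarged probability space,*

$$y_k=z+2^{-k}(g+p),$$

*where $g$ is standard Gaussian and $\mathbb E\|p\|^4\le c$. Consequently, $\varepsilon_k\le c\min\{1,d4^{-k}\}$ for $0\le k<L$.*

*Proof.* If $r_k=0$, take $p=0$. Otherwise let $u=r_k/\|r_k\|$ and $m=m_k$, and write $g_{k,j}=\gamma_ju+g_j^\perp$ with $g_j^\perp\perp u$. The $\gamma_j$ are independent of the $g_j^\perp$. Hence $h=m^{-1/2}\sum_j\operatorname{sign}(\gamma_j)g_j^\perp$ is standard Gaussian on $u^\perp$, and

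$$2^k(y_k-z)=h+\zeta u,\qquad \zeta=\frac1{\sqrt m}\sum_{j=1}^m|\gamma_j|-2^k\|r_k\| .$$

By (3), $\mathbb E\zeta=\sqrt{2m/\pi}-2^k\|r_k\|$ lies in $[0,\sqrt{2/\pi}]$. Also, $\zeta-\mathbb E\zeta$ is a normalized sum of independent centered variables, so its fourth moment is at most $3\,\mathbb E(|\gamma_1|-\mathbb E|\gamma_1|)^4$. Take an independent $\gamma\sim N(0,1)$ and set $g=h+\gamma u$ and $p=(\zeta-\gamma)u$.

The last claim follows from $e_k\le e_0\le1$ and $e_k\le\|y_k-z\|^2$. ∎

For $z\in K$ and $k\in\mathbb Z$, define

$$\Psi_k(g)=\max_{v\in K-z}\big\{\langle g,v\rangle-2^{k-1}\|v\|^2\big\},\qquad \psi_k=\mathbb E\,\Psi_k(g),$$

and let $v_k(g)$ be a measurable maximizer. Then $0\le\psi_{k+1}\le\psi_k\le w(K)$. Using $v_k$ as a candidate for $\Psi_{k-1}$ gives

$$2^{k-2}\|v_k\|^2\le\Psi_{k-1}-\Psi_k. \tag{7}$$

We next bound the error of a stage by a difference of the $\psi_k$.

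**Lemma 2.** *If $z\in K$ and $0\le k<L$, then*

$$\varepsilon_k\le c\,2^{-k}(\psi_{k-2}-\psi_{k+1})+c\,4^{-k}.$$

*Proof.* The case $k=0$ holds because $e_0\le1$. For $k\ge1$, condition on the earlier stages and use Lemma 1. Put $v=P_K(y_k,4^{-k})-z$, so that $e_k\le\|v\|^2$, and put $v'=v_{k+1}(g)$. Expanding the squares in the oracle's guarantee yields

$$\langle g+p,v\rangle-2^{k-1}\|v\|^2\ \ge\ \langle g+p,v'\rangle-2^{k-1}\|v'\|^2-2^{-k-1}.$$

Since $\langle p,v'\rangle\ge-2^{k-1}\|v'\|^2-2^{-k-1}\|p\|^2$, the right side is at least

$$\Psi_{k+1}(g)-2^{-k-1}(\|p\|^2+1).$$

Since $\langle p,v\rangle\le2^{k-3}\|v\|^2+2^{1-k}\|p\|^2$, the left side is at most

$$\Psi_{k-1}(g)-2^{k-3}\|v\|^2+2^{1-k}\|p\|^2 .$$

Thus, with $\Delta=\Psi_{k-1}-\Psi_{k+1}\ge0$,

$$2^{k-3}e_k\le\Delta(g)+2^{-k}(3\|p\|^2+1). \tag{8}$$

Let $\delta=\psi_{k-2}-\psi_{k+1}$, so that $\mathbb E\Delta\le\delta$. Each $\Psi_j$ is convex and Lipschitz, with gradient $v_j$ almost everywhere. The Gaussian Poincaré inequality states that $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$ for Lipschitz $F$ [25]. Together with (7), it gives

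$$\operatorname{Var}\Delta\le2\,\mathbb E\|v_{k-1}\|^2+2\,\mathbb E\|v_{k+1}\|^2\le2^{4-k}\delta .$$

Hence $(\mathbb E\Delta^2)^{1/2}\le\delta+4\sqrt{2^{-k}\delta}\le3\delta+2^{1-k}$. Now take $L^2$ norms in (8). The resulting bound does not depend on the earlier stages, so it holds unconditionally. ∎

The next lemma shows that the cut chosen in (5) competes with any fixed cut $\kappa$.

**Lemma 3.** *Let $\|z\|\le1$, and let $\kappa$ be an integer with $2^\kappa\sigma\ge1$. Then*

$$\mathbb E|M|\le c\Big[\ell_\sigma+4^\kappa\sigma^2+\sum_{k\le\kappa}4^k\varepsilon_k+\frac1{\sigma^2}\Big(\sum_{k\ge\kappa}2^k\varepsilon_k\Big)^2\Big], \tag{9}$$

*where both sums are restricted to $0\le k<L$. If $z\in K$, then*

$$\mathbb E|M|\le c\Big[\ell_\sigma+4^\kappa\sigma^2+\sum_{k=-2}^{\kappa}2^k\psi_k+\frac{\psi_{\kappa-2}^2}{\sigma^2}\Big]. \tag{10}$$

*Proof.* Note that $0\le\kappa\le\ell_\sigma+4^\kappa\sigma^2$. Define $e_L=d4^{-L}$, and put $t_k=e_{k-1}+e_k+4^{-k}$ for $1\le k\le L$. These quantities and $a$ are determined by the seed, and $\nu_k\le2t_k$.

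The header has at most $2N+2$ bits. Charge two of them to each block that is sent. A block $k<L$ then costs $2m_k+4\le6+\pi4^ke_{k-1}$ bits. Block $L$ has conditional expected cost

$$2+2d+2^L\|z-z_{L-1}\|_1\le2+3d+4^Le_{L-1}.$$

In both cases the cost is at most $6\cdot4^kt_k$. Given the seed, block $k$ is sent with probability at most $\min\{1,2^{a+1-k}\}$, independently of its length. With $S=\sum_{\kappa<k\le L}2^kt_k$, we obtain

$$\mathbb E[\,|M|\mid U]\le2+6\sum_{k=1}^{\min\{\kappa,L\}}4^kt_k+12\cdot2^aS. \tag{11}$$

If $a>\kappa$, the minimality of $a$ gives $\sigma^2<V_{a-1}\le2^{2-a}S$. In every case, therefore,

$$2^aS\le2^\kappa S+4S^2/\sigma^2\le4^\kappa\sigma^2+5S^2/\sigma^2 .$$

Because $2^{-\kappa}\le\sigma$ and $2^Le_L\le\sigma$, we have

$$S\le4\sigma+3\sum_{\kappa\le k<L}2^ke_k .$$

The term $4^Le_L=d$ enters the sum in (11) only if $\kappa\ge L$, and then $d\le4^\kappa\sigma^2$. That sum is therefore at most

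$$\kappa+4^\kappa\sigma^2+5\sum_{0\le k\le\kappa,\ k<L}4^ke_k .$$

Taking expectations and applying Minkowski's inequality to $S$ proves (9).

For (10), insert Lemma 2. In the first sum, use $\psi_{k-2}-\psi_{k+1}\le\psi_{k-2}$. In the second, use the telescoping bound $\sum_{k\ge\kappa}(\psi_{k-2}-\psi_{k+1})\le3\psi_{\kappa-2}$. ∎

Finally, the existence of any good compressor forces the terms of (10) to be small.

**Lemma 4.** *Let $\sigma>0$ be arbitrary. Suppose that some compressor is unbiased on $K$, with variance at most $\sigma^2$ and expected length at most $b$. Then, for every $z\in K$:*

- *(a) $2^k\psi_k\le b+4^k\sigma^2$ for every integer $k$;*
- *(b) if $K$ is convex, $\sum_{k=-2}^{\kappa}2^k\psi_k\le2b+8\cdot4^\kappa\sigma^2$ for every integer $\kappa\ge0$;*
- *(c) if $K$ lies in the unit ball, $w(K)^2\le2b(1+\sigma^2)$.*

*Proof.* Let $(g_k)$ be a finite sequence of independent standard Gaussian vectors, independent of the compressor's randomness. Apply the compressor to a point $X\in K$ that is a function of these vectors. Suppose that $Y_k$ is a square-integrable function of the message, the seed and $(g_j)_{j<k}$. We claim that

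$$\sum_k\mathbb E\Big[\langle g_k,Y_k\rangle-\frac12\|Y_k\|^2\Big]\le b. \tag{12}$$

To see this, fix the seed, and let $Y_k(\mu)$ be the value of $Y_k$ when the message is replaced by a fixed word $\mu$. Integrating the Gaussians from last to first shows that

$$Z(\mu)=\exp\sum_k\Big(\langle g_k,Y_k(\mu)\rangle-\frac12\|Y_k(\mu)\|^2\Big)$$

has mean one. By Kraft's inequality,

$$\mathbb E[2^{-|M|}Z(M)]\le\mathbb E\sum_\mu2^{-|\mu|}Z(\mu)\le1 .$$

Jensen's inequality now gives $\mathbb E\ln Z(M)\le b\ln2$, which proves (12).

(a) Use a single Gaussian, with $X=z+v_k(g)$ and $Y=2^k(C(X)-z)$. By unbiasedness, $\mathbb E\langle g,Y\rangle=2^k\,\mathbb E\langle g,v_k\rangle$ and $\mathbb E\|Y\|^2\le4^k(\mathbb E\|v_k\|^2+\sigma^2)$. Substitute these in (12).

(b) We superpose all scales in one input. For $-2\le k\le\kappa$, put

$$\theta_k=\tfrac14\,2^{(k-\kappa)/2},\qquad W_k=v_k(g_k),\qquad X=z+\sum_k\theta_kW_k .$$

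Since $\sum_k\theta_k<1$ and $z+W_k\in K$, convexity gives $X\in K$. Let $\bar W_k=W_k-\mathbb EW_k$ and $\xi=C(X)-X$, and choose

$$Y_k=\frac{2^{k-1}}{\theta_k}\Big(C(X)-\mathbb EX-\sum_{j<k}\theta_j\bar W_j\Big)=\frac{2^{k-1}}{\theta_k}\Big(\xi+\sum_{j\ge k}\theta_j\bar W_j\Big).$$

The first expression shows that $Y_k$ is admissible in (12).

The $\bar W_j$ are independent and centered, and $\xi$ has mean zero given all the Gaussians. With $\lambda_k=4^{k-1}/\theta_k^2=2^{k+\kappa+2}$, it follows that

$$\mathbb E\langle g_k,Y_k\rangle=2^{k-1}\,\mathbb E\langle g_k,W_k\rangle,\qquad \mathbb E\|Y_k\|^2\le\lambda_k\Big(\sigma^2+\sum_{j\ge k}\theta_j^2\,\mathbb E\|W_j\|^2\Big).$$

Since $\sum_{k\le j}\lambda_k\le2\lambda_j$,

$$\frac12\sum_k\mathbb E\|Y_k\|^2\le4^{\kappa+1}\sigma^2+\sum_j4^{j-1}\,\mathbb E\|W_j\|^2 .$$

Thus (12) gives $\sum_k2^{k-1}\psi_k\le b+4^{\kappa+1}\sigma^2$.

(c) Let $X$ maximize $\langle g,x\rangle$ over $K$, and let $Y=t\,C(X)$. Then (12) gives $t\,w(K)-t^2(1+\sigma^2)/2\le b$. Optimize over $t$. ∎

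*Proof of Theorem 1.* Averaging (6) over $N$ telescopes to $z_L$, and $\mathbb E[z_L\mid U]=z$. This proves unbiasedness.

If $a<L$, then $z_a$ is determined by the seed. The conditional variance is then at most $\mathbb E[\|C(z)-z_a\|^2\mid U]\le V_a\le\sigma^2$. If $a=L$, it is at most $d4^{-L}\le\sigma^2$.

Stage $k<L$ uses one oracle call and $O(dm_k)$ operations, and $\mathbb E\,m_k\le cd$ by Lemma 1. The same lemma shows that block $L$ has expected length $O(d)$. The $V_a$ take $O(L)$ operations by backward recursion. This gives the running time.

For the length, take in (9) the least $\kappa$ with $4^\kappa\sigma^2\ge d$. By Lemma 1, the first sum is at most $c\sum_{k=0}^{\kappa}\min\{4^k,d\}\le cd\ell_\sigma$. The second is at most $cd2^{-\kappa}\le c\sigma\sqrt d$. ∎

*Proof of Theorem 2.* Let $b>B(K,\sigma)$, and choose $\kappa$ with

$$1+b\le4^\kappa\sigma^2<4(1+b).$$

Lemma 4(a) gives $\psi_{\kappa-2}\le8\sigma\sqrt{1+b}$. Hence (10) becomes

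$$\mathbb E|M|\le c\Big[\ell_\sigma+b+\sum_{k=-2}^\kappa2^k\psi_k\Big].$$

If $K$ is convex, the sum is at most $34(1+b)$ by Lemma 4(b). Letting $b\downarrow B(K,\sigma)$ proves (a).

If $K$ lies in the unit ball, Lemma 4(c) gives $\psi_k\le w(K)\le2\sqrt b$. So the terms with $2^k\le\sqrt{1+b}$ total at most $4(1+b)$. There are at most $2+\log_2(1/\sigma)$ other terms, and each is at most $5(1+b)$ by Lemma 4(a). This proves (b).

For (c), take in (10) the least $\kappa$ with $2^\kappa\sigma\ge1+w(K)/\sigma$, and bound every $\psi_k$ by $w(K)$. ∎

## IV. Compression Extension: Operators for DC-DGD

For $z\ne0$, let $\rho$ be the power of two with $\rho/2<\|z\|\le\rho$. Send the exponent of $\rho$, run PDC on $z/\rho$ with $\sigma=\eta/2$, and multiply the output by $\rho$. A flag handles $z=0$. The bit counts in this section exclude the exponent.

**Corollary 1.** *Under Assumption 1, this operator satisfies (2) on all of $\mathbb R^d$. Let $K$ lie in the unit ball, and suppose that some state-dependent operator with the same $\eta$ has expected length at most $b$ on $K$. Whenever $z/\rho\in K$, the expected length of our operator is at most $c\,\ell_\eta(1+b)$. If $K$ is also convex, it is at most $c(b+\ell_\eta)$.*

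*Proof.* By Theorem 1, the variance is at most $\rho^2\eta^2/4\le\eta^2\|z\|^2$. Averaging four independent copies of the competitor shows that $B(K,\eta/2)\le4b$. Now apply Theorem 2. ∎

The analysis of DC-DGD uses the compressor only through (2). A poor choice of $K$ can therefore cost bits, but it cannot invalidate that analysis. With a fresh seed for every message, the length bounds hold at each iteration whose normalized differential lies in $K$.

We next let the sender choose $K$ from the input, as the hybrid operators do with their groups. Let $\mathcal O(z)$ be the set of vectors obtained from $z$ by permuting coordinates and changing signs. A state-dependent operator whose expected length depends only on the sorted magnitudes spends at least $B(\mathcal O(z),\eta\|z\|)$ bits on $z$.

**Corollary 2.** *With a shared seed and real arithmetic, there is an operator satisfying (2) that runs in expected time $O(d^2\log(2d+2d/\eta))$ and, for every $z\ne0$, has expected length at most*

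$$c\,(1+\eta^{-2})\big(1+B(\mathcal O(z),\eta\|z\|)\big)+c\log 2d .$$

*Proof.* Let $u=z/\rho$, and write $x_{[i]}$ for the $i$-th largest magnitude of a vector $x$. For $2^j\le i<2^{j+1}$, let $h_i$ be the least power of two that is at least $\max\{u_{[2^j]},1/d\}$. The exponents are nonincreasing in $j$ and lie in $[-\log_2d,0]$. Sending their decrements in unary takes $O(\log2d)$ bits.

Run PDC on $u$ with $\sigma=\eta/2$ and

$$K=\{x:\ x_{[i]}\le h_i\text{ for all }i\}\ni u .$$

This set is a union of boxes. A nearest point to $y$ is found by clipping its $i$-th largest magnitude at $h_i$, because the sorted matching minimizes a sum of convex functions of differences. So an oracle call costs one sort.

Since $h_i\le2u_{[\lceil i/2\rceil]}+2/d$,

$$w(K)=\mathbb E\sum_ih_i\,g_{[i]}\le4\,\mathbb E\sum_iu_{[i]}\,g_{[i]}+2=4\,w(\mathcal O(u))+2 .$$

Lemma 4(c) and scaling give $w(\mathcal O(u))^2\le2(1+\eta^2)B(\mathcal O(z),\eta\|z\|)$. Theorem 2(c) completes the proof. ∎

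Corollary 2 does not solve the grouping problem of [1] exactly. It gives an approximation guarantee against a larger class of operators.

## V. Limits of Oracle-Based Compression

We now show that convexity and unbiasedness are both needed for Theorem 2(a). In an *oracle scheme*, the sender knows $K$ and $z$ and has unlimited computation. The receiver sees the message and a seed independent of $K$. It learns more about $K$ only through at most $Q$ calls to the exact nearest-point map, with ties broken lexicographically. The scheme may be biased. PDC is an oracle scheme with $Q<L$.

**Theorem 3.** *Suppose that $Q+1\le e^{d/256}$.*

- *(a) Let $\sigma\le1/40$ and $J=\lfloor\log_{10}(1/(4\sigma))\rfloor$. There is a family of finite subsets $K$ of the unit ball, each with $B(K,\sigma)\le3d+\lceil\log_2J\rceil$, on which every oracle scheme with mean squared error at most $\sigma^2$ has worst-case expected length at least $dJ/512-2$.*
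- *(b) There is a family of convex subsets of the unit ball, each admitting a biased two-bit code with error at most $1/4$, on which every oracle scheme with mean squared error at most $1/16$ has worst-case expected length at least $d/512-2$.*

For $d\ge\max\{2048,\log_2J\}$, part (a) gives a ratio $\Omega(\ell_\sigma)$, which matches Theorem 2(b).

*Proof.* We use two standard facts. For $u$ uniform on the unit sphere and any fixed $y$,

$$\Pr\big(\langle y,u\rangle>\|y\|/8\big)\le e^{-d/128} \tag{13}$$

by [26, Lemma 2.2]. Also, the sphere has a $1/2$-net $\mathcal N$ with at most $5^d$ points [27]. Such a net satisfies $\max_{s\in\mathcal N}\langle y,s\rangle\ge\|y\|/2$ for all $y$.

(a) Let $u_1,\dots,u_J$ be independent uniform unit vectors. Put $\rho_j=10^{-j}$, $o_0=0$ and $o_j=o_{j-1}+\rho_ju_j$, and define

$$K_j=\bigcup_{i\le j}\Big(o_{i-1}+\frac{\rho_i}2\,\mathcal N\Big),\qquad K=K_J\cup\{o_J\},\qquad z=o_J .$$

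The set $K$ lies in the unit ball and has at most $J8^d$ points. Sending an index gives the stated bound on $B(K,\sigma)$. Note that $K_j$ depends only on $u_1,\dots,u_{j-1}$.

Say that $y$ *hits level $j$* if $\langle y-o_{j-1},u_j\rangle>\|y-o_{j-1}\|/8$. Suppose that $y$ does not hit level $j$, and put $t=\|y-o_{j-1}\|/\rho_j$. Every $x\in(K\setminus K_j)\cup\{z\}$ lies within $\rho_j/9$ of $o_j$. Since $1/8+1/9<1/4$,

$$\|y-x\|^2/\rho_j^2\ \ge\ t^2-t/2+(8/9)^2 .$$

On the other hand, some $x'\in o_{j-1}+\frac{\rho_j}2\mathcal N$ satisfies

$$\|y-x'\|^2/\rho_j^2\le t^2-t/2+1/4 .$$

Hence the oracles for $K$ and $K_j$ agree at $y$. The first display also gives $\|y-z\|>\rho_j/2\ge2\sigma$.

Fix the seed and a word $\mu$. Call $\mu$ *successful* if the receiver, given $\mu$ and the oracle for $K$, outputs a point within $2\sigma$ of $z$. Let $E_j$ be the event that some query or the output hits level $j$ when the receiver is instead run with the oracle for $K_j$, for at most $Q$ calls. These points depend only on $u_1,\dots,u_{j-1}$. So $E_j$ is determined by $u_1,\dots,u_j$, and (13) gives

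$$\Pr(E_j\mid u_1,\dots,u_{j-1})\le(Q+1)e^{-d/128}\le e^{-d/256}.$$

If $E_j$ fails, the two runs coincide query by query, and $\mu$ is not successful. Therefore $\mu$ is successful with probability at most $\Pr(E_1\cap\dots\cap E_J)\le e^{-dJ/256}$.

Now suppose that the expected length is at most $b$ on every instance. By Markov's inequality, the message is longer than $2b$ with probability at most $1/2$, and unsuccessful with probability at most $1/4$. So a successful word of length at most $2b$ exists with probability at least $1/4$. A union bound gives

$$1/4\le2^{2b+1}e^{-dJ/256},$$

and hence $b\ge dJ/512-2$.

(b) Let $D$ be the ball of radius $1/8$ about the origin. Take $K=\operatorname{conv}(D\cup\{u\})$ and $z=u$, with $u$ uniform on the sphere. Every point of $K$ is within $1/4$ of one of $u/8$, $3u/8$, $5u/8$, $7u/8$. This is the two-bit code.

Suppose that $\langle y,u\rangle\le\|y\|/8$. Then $\|y-u\|>1/2$, and the projections of $y$ onto $K$ and $D$ agree. The latter is clear if $y\in D$. Otherwise $K$ lies in the half-space $\{x:\langle x,y\rangle\le\|y\|/8\}$, whose nearest point to $y$ belongs to $D$. The counting argument of (a) now applies with $J=1$, $K_1=D$ and $\sigma=1/4$. ∎

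## VI. Conclusion

Given shared randomness, logarithmically many projections suffice for unbiased compression of any compact convex subset of the unit ball at its optimal expected cost, up to a universal factor and $O(\ell_\sigma)$ extra bits. For nonconvex sets in high dimension, the best factor achievable with subexponentially many oracle calls is $\Theta(\ell_\sigma)$. For biased compression it is $\Omega(d)$. The resulting operators satisfy the variance condition of DC-DGD on every input.

The work has several limitations. First, the bounds concern expected length, and an individual message can be much longer. Second, the length bounds use a Gaussian seed and real arithmetic, although unbiasedness and the variance bound hold for every seed. Third, the sender's time is quadratic in $d$, the constants are not optimized, and we report no experiments. Finally, our optimality statements are per message. They do not determine the total communication needed to solve (1).
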